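\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,algorithm,cite}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Convergence Proof for\\ Distributed Projection-free Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Yi, Hong and Chen proved that a continuous-time Frank-Wolfe dynamics on a weight-balanced digraph reaches consensus, tracks the global gradient, and approaches the optimal set of a constrained convex problem. We give a short proof of their theorem by solving the two linear equations in the dynamics. One solution formula gives feasibility and consensus, and the other gives gradient tracking. Optimality then follows from the usual Frank-Wolfe inequality. The argument never differentiates a gradient, so the original Lipschitz hypothesis can be dropped. When that hypothesis is kept, the same formulas give an $O(1/t)$ rate. An example shows that convergence to the optimal set cannot be improved to convergence to a single point.
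\end{abstract}

\section{Introduction}

In distributed optimization, a network of agents minimizes the average of private cost functions by exchanging messages between neighbors. Constraints are often enforced by projection, which can be expensive. The Frank-Wolfe (FW) method \cite{fw,jaggi} needs only the minimization of a linear function over the feasible set. Its continuous-time form was studied in \cite{jg,cls}, and a decentralized discrete-time form in \cite{wai}.

Chen, Yi, Hong and Chen \cite{cyhc} combined the FW flow with consensus and gradient tracking. Their main result \cite[Theorem~1]{cyhc} establishes consensus, tracking and optimality on every strongly connected weight-balanced digraph. Their proof, the only one we know, treats each property with its own tools. Feasibility uses tangent cones, normal cones and a distance energy. Consensus is imported from \cite{qiu}. Tracking uses a conservation law, an orthogonal decomposition, a second energy, a Rayleigh quotient, and a bound on the time derivative of the gradients. A comparison lemma, proved by L'H\^opital's rule, then finishes both tracking and optimality.

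These tools can be avoided. Once the FW directions and the local gradients are regarded as given bounded signals, the dynamics consists of two linear equations, and both can be solved explicitly.

\subsection*{Contributions}

We prove the theorem of \cite{cyhc} from two formulas.
\begin{itemize}
\item Formula \eqref{eq:x} writes each decision variable as an average of initial points and past FW directions. It replaces both the cone argument and the imported consensus theorem.
\item Formula \eqref{eq:z} writes each tracking variable as an average of current gradients plus a convolution of gradient increments. Together with dominated convergence, it replaces the whole tracking analysis.
\end{itemize}
The only fact needed about the network is that the exponential of its negative Laplacian is an averaging matrix that mixes exponentially fast. We prove this in a few lines, without eigenvalues. The proof requires no Lipschitz condition on the gradients. With that condition it also yields a continuous-time convergence rate, which \cite{cyhc} lists as future work.

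The ingredients are classical. The mixing lemma is Doeblin's argument for Markov chains. The tracking equation is the dynamic average consensus filter of \cite{spanos}. Its analysis as a linear system, with errors bounded through the derivative of the input, is surveyed in \cite{kia}. We avoid that derivative by subtracting the current input inside the convolution, a familiar device in semigroup theory. Our last step is the descent estimate for the FW flow \cite{jg,cls} with an inexact gradient, as in \cite{wai,cyhc}; there we only shorten the calculation. For the centralized discrete FW method, Xu \cite{xu} showed that a uniformly continuous gradient suffices, and Bolte, Combettes and Pauwels \cite{bcp} showed that the iterates need not converge.

\subsection*{Paper Organization}

Section~\ref{sec:dyn} recalls the problem and the dynamics. Section~\ref{sec:conv} proves the theorem and the rate. Section~\ref{sec:ex} gives a trajectory without a limit, and Section~\ref{sec:disc} concludes. The appendix proves the mixing lemma and comments on the notion of solution.

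\subsection*{Notations}

The Euclidean norm on $\mathbb R^n$ is $|\cdot|$. For a stack $\bm w=col\{w_1,\dots,w_N\}$ of vectors in $\mathbb R^n$, put
$$\|\bm w\|=\max_i|w_i|,\qquad \bar w=\frac1N\sum_{i=1}^N w_i .$$
An $N\times N$ matrix $M$ acts on stacks by $(M\bm w)_i=\sum_jM_{ij}w_j$, with induced norm $\|M\|=\max_i\sum_j|M_{ij}|$. All entries of the matrix $J$ equal $1/N$, so $(J\bm w)_i=\bar w$. A matrix $M$ is \emph{doubly stochastic} if it is nonnegative and all its row and column sums are $1$. In that case $\|M\|=1$ and $MJ=JM=J$. Limits are taken as $t\to\infty$ unless stated otherwise.

\section{Distributed Projection-free Dynamics}\label{sec:dyn}

\subsection{Problem Formulation}

Each agent $i\in\mathcal V=\{1,\dots,N\}$ holds a cost $f_i:\mathbb R^n\to\mathbb R$. The common task is
\begin{equation}\label{eq:prob}
\min_{x\in\Omega}F(x),\qquad F=\frac1N\sum_{i=1}^Nf_i .
\end{equation}
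Write $F^*$ for the optimal value and $X^*$ for the set of minimizers. The network is a digraph $\mathcal G$ with weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ receives from $j$. Its Laplacian is defined by
$$(\mathcal L\bm w)_i=\sum_{j=1}^Na_{ij}(w_i-w_j).$$
The digraph is \emph{weight-balanced} if $\sum_ja_{ij}=\sum_ja_{ji}$ for every $i$. In that case $\mathcal LJ=J\mathcal L=0$.

\begin{assumption}\label{as}
\
\begin{itemize}
\item $\Omega\subset\mathbb R^n$ is a nonempty compact convex set.
\item Every $f_i$ is a differentiable convex function.
\item $\mathcal G$ is weight-balanced and strongly connected.
\end{itemize}
\end{assumption}

This is the assumption of \cite{cyhc} without the requirement that $\nabla f_i$ be Lipschitz on $\Omega$. We need only that $\nabla f_i$ is bounded and uniformly continuous on $\Omega$. That is immediate in the Lipschitz case. In general it follows from compactness, since a differentiable convex function on $\mathbb R^n$ has a continuous gradient \cite[Corollary~25.5.1]{rock}.

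\subsection{The Dynamics}

The gain $\beta$ is a positive, locally integrable function on $[0,\infty)$ such that
\begin{equation}\label{eq:beta}
\beta(t)\to0,\qquad B(t):=\int_0^t\beta(s)\,ds\to\infty .
\end{equation}
It need not be monotone or continuous.

\begin{algorithm}[H]
\caption{The dynamics of \cite{cyhc} at agent $i$}\label{alg}
Start from $x_i(0)\in\Omega$ and $y_i(0)=0$, and follow
\begin{align*}
\dot x_i&=\sum_{j=1}^Na_{ij}(x_j-x_i)+\beta(t)(v_i-x_i), & v_i&\in\arg\min_{v\in\Omega}z_i^{T}v,\\
\dot y_i&=\sum_{j=1}^Na_{ij}(z_j-z_i), & z_i&=y_i+\nabla f_i(x_i).
\end{align*}
\end{algorithm}

A \emph{solution} consists of locally absolutely continuous $x_i,y_i$ and measurable $v_i$ on $[0,\infty)$ that satisfy these relations almost everywhere, with $z_i$ defined at all times by the last one. Statements about derivatives are meant almost everywhere. Solutions exist (see the appendix) but need not be unique, and our results hold for all of them.

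\section{Convergence Analysis}\label{sec:conv}

\subsection{Convergence of Algorithm \ref{alg}}

Let $\bm x,\bm y,\bm z,\bm v$ be the stacked variables, and let
$$\bm g(t)=col\{\nabla f_1(x_1(t)),\dots,\nabla f_N(x_N(t))\}.$$
Then Algorithm~\ref{alg} reads
\begin{equation}\label{eq:sys}
\dot{\bm x}=-\mathcal L\bm x+\beta(\bm v-\bm x),\qquad
\dot{\bm y}=-\mathcal L\bm y-\mathcal L\bm g,\qquad
\bm z=\bm y+\bm g .
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as} and \eqref{eq:beta} hold. Along every solution of Algorithm~\ref{alg}, each $x_i$ stays in $\Omega$, and
\begin{enumerate}
\item[i)] $x_i(t)-x_j(t)\to0$ for all $i,j\in\mathcal V$;
\item[ii)] $z_i(t)-\frac1N\sum_{j=1}^N\nabla f_j(x_j(t))\to0$ for all $i\in\mathcal V$;
\item[iii)] $F(x_i(t))\to F^*$ for all $i\in\mathcal V$, and the agents converge to the set of consensual optimal solutions of \eqref{eq:prob}:
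$$\min_{x^*\in X^*}\ \max_{i\in\mathcal V}|x_i(t)-x^*|\to0 .$$
In particular, if the minimizer is unique, every $x_i(t)$ converges to it.
\end{enumerate}
\end{theorem}

Part iii) is worded in \cite{cyhc} as convergence to ``a consensual optimal solution''. What is proved there is convergence to the optimal set, as stated above. The stronger reading, that the trajectory always has a single limit, is false even for Lipschitz gradients; see Section~\ref{sec:ex}.

We use one standard fact about the network, proved in the appendix.

\begin{lemma}\label{lem}
The matrices $P(t)=e^{-t\mathcal L}$, $t\ge0$, are doubly stochastic, and $\|P(t)-J\|\le ce^{-\lambda t}$ for some constants $c,\lambda>0$.
\end{lemma}

\noindent\textbf{Proof of Theorem \ref{thm:main}.}

\noindent i). Variation of constants in the first equation of \eqref{eq:sys} gives
\begin{equation}\label{eq:x}
\bm x(t)=e^{-B(t)}P(t)\bm x(0)+\int_0^t\beta(s)e^{B(s)-B(t)}P(t-s)\bm v(s)\,ds .
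\end{equation}
The scalar weights are positive and have total mass $e^{-B(t)}+(1-e^{-B(t)})=1$. Each matrix $P(\cdot)$ maps the compact convex set $\Omega^N$ into itself. Hence $\bm x(t)\in\Omega^N$.

Multiplying \eqref{eq:x} by $I-J$ replaces each $P$ by $P-J$. With $R=\max_{x\in\Omega}|x|$, we get
\begin{equation}\label{eq:cons}
\|\bm x(t)-J\bm x(t)\|\le cR\Big(e^{-\lambda t}+\int_0^te^{-\lambda(t-s)}\beta(s)\,ds\Big).
\end{equation}
This tends to $0$, because for any $T\le t$ the integral is at most $e^{-\lambda(t-T)}B(T)+\lambda^{-1}\sup_{s\ge T}\beta(s)$.

\medskip
\noindent ii). Variation of constants in the second equation gives $\bm y(t)=-\int_0^t\mathcal LP(s)\bm g(t-s)\,ds$. Add $\bm g(t)$ and use $I=P(t)+\int_0^t\mathcal LP(s)\,ds$ to obtain
\begin{equation}\label{eq:z}
\bm z(t)=P(t)\bm g(t)+\int_0^t\mathcal LP(s)\big(\bm g(t)-\bm g(t-s)\big)\,ds .
\end{equation}
By i), $\dot{\bm x}=-\mathcal L(\bm x-J\bm x)+\beta(\bm v-\bm x)\to0$. So for each fixed $s$ we have $\bm x(t)-\bm x(t-s)\to0$, and uniform continuity gives $\bm g(t)-\bm g(t-s)\to0$. Since $\bm g$ is bounded and $\mathcal LP(s)=\mathcal L(P(s)-J)$ decays exponentially, the integral in \eqref{eq:z} tends to $0$ by dominated convergence. As $P(t)\to J$, we conclude that $\bm z(t)-J\bm g(t)\to0$.

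\medskip
\noindent iii). Fix $x^*\in X^*$ and put
$$V=F(\bar x)-F^*\ge0,\qquad p=\nabla F(\bar x),\qquad \varepsilon=\operatorname{diam}(\Omega)\max_i|z_i-p| .$$
By i), ii) and uniform continuity, $\varepsilon(t)\to0$. The choice of $v_i$ and the convexity of $F$ give, term by term,
$$p^T(v_i-\bar x)=z_i^T(v_i-x^*)+(p-z_i)^T(v_i-x^*)+p^T(x^*-\bar x)\le 0+\varepsilon-V .$$
Since $J\mathcal L=0$, we have $\dot{\bar x}=\beta(\bar v-\bar x)$. As $F$ is $C^1$, the function $V$ is locally absolutely continuous, and averaging over $i$ yields
\begin{equation}\label{eq:V}
\dot V\le\beta(\varepsilon-V).
\end{equation}
For any $\delta>0$, the function $e^{B}(V-\delta)$ has derivative at most $\beta e^B(\varepsilon-\delta)$, so it is eventually nonincreasing. Since $B\to\infty$, this forces $\limsup V\le\delta$. Thus $V\to0$. By compactness of $\Omega$ and continuity of $F$, the distance from $\bar x(t)$ to $X^*$ tends to $0$. Part i) transfers both conclusions from $\bar x$ to the agents. \hfill$\square$

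\subsection{Convergence Rate}

The same formulas give a rate when the gradients are Lipschitz.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as} hold, let every $\nabla f_i$ be Lipschitz on $\Omega$, and take $\beta(t)=\alpha/(1+t)$ with $\alpha>1$. Along every solution of Algorithm~\ref{alg},
\begin{enumerate}
\item[i)] $\|\bm x(t)-J\bm x(t)\|=O(1/t)$;
\item[ii)] $\|\bm z(t)-J\bm g(t)\|=O(1/t)$;
\item[iii)] $F(x_i(t))-F^*=O(1/t)$ for all $i\in\mathcal V$.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} The letter $C$ denotes constants independent of $s$ and $t$. For $0\le s\le t$ we have $1+t\le(1+s)(1+t-s)$, that is, $\beta(t-s)\le(1+s)\beta(t)$.

\noindent i). The integral in \eqref{eq:cons} is therefore at most $\beta(t)\int_0^\infty(1+s)e^{-\lambda s}ds$. So $\|\bm x-J\bm x\|\le C\beta$.

\noindent ii). By i) and \eqref{eq:sys}, $\|\dot{\bm x}\|\le C\beta$. Hence
$$\|\bm g(t)-\bm g(t-s)\|\le Cs\beta(t-s)\le Cs(1+s)\beta(t),$$
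and \eqref{eq:z} gives $\|\bm z-J\bm g\|\le C\beta$.

\noindent iii). Now $\varepsilon\le C\beta$, so \eqref{eq:V} gives $\frac{d}{dt}\big((1+t)^\alpha V\big)\le C(1+t)^{\alpha-2}$. Integration yields $V\le C/(1+t)$. Since $F$ is Lipschitz on $\Omega$, part i) gives the same bound at each $x_i$. \hfill$\square$

\section{An Example}\label{sec:ex}

We show that the trajectory in Theorem~\ref{thm:main} need not have a limit, whatever gain satisfying \eqref{eq:beta} is used and however ties in the choice of $v_i$ are broken. The idea of steering the FW direction through alternating bands comes from the discrete-time examples of \cite{bcp}.

Take $N=1$ and $\Omega=[0,1]\times[-1,1]$. Write $x=(\xi,\eta)$ and start at $x(0)=(1,0)$. With $r_k=10^{-k}$, let
$$f(\xi,\eta)=\xi+\sum_{k\ge1}r_kh_k^2,\qquad h_k=\max\big\{0,\ \xi-r_k\big(2+(-1)^k\eta\big)\big\}.$$
The $k$th term is convex, has a $4r_k$-Lipschitz gradient, and vanishes near the origin. So $f$ is convex on $\mathbb R^2$ with a Lipschitz gradient, and all the hypotheses of \cite{cyhc} hold. Here $X^*=\{0\}\times[-1,1]$ and $z=\nabla f(x)$.

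Since $\partial_\xi f\ge1$, the first coordinate of $v$ is $0$. Thus $\xi(t)=e^{-B(t)}$, and the trajectory crosses each band $4r_k\le\xi\le10r_k$ in turn. In the $k$th band, $h_j=0$ for $j<k$, $h_k\ge\xi/4$, and $h_j\le\xi$ for $j>k$. Because $\sum_{j>k}r_j^2=r_k^2/99$, the $k$th term determines the sign of
$$\partial_\eta f=-2\sum_{j\ge1}(-1)^jr_j^2h_j ,$$
which forces $v=(0,(-1)^k)$. During the crossing, $\eta-(-1)^k$ and $\xi$ both satisfy $\dot w=-\beta w$, so both shrink by the factor $2/5$. At the exit, therefore, $|\eta-(-1)^k|\le4/5$. Hence $\eta\ge1/5$ at the even exits and $\eta\le-1/5$ at the odd ones, and no solution converges.

On any other network, giving every agent this cost and this trajectory, with $y_i\equiv0$, produces a solution without a limit.

\section{Discussions}\label{sec:disc}

The proof shows where each hypothesis enters. Feasibility, consensus and tracking hold for arbitrary measurable directions $v_i(t)\in\Omega$. They use the mixing of the network, the continuity of the gradients, and $\beta\to0$. The convexity inequality for $F$, the FW choice of $v_i$, and the condition $B\to\infty$ enter only in part iii).

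We have not treated the discrete-time scheme that is the subject of \cite[Theorem~2]{cyhc}. We also leave open whether the rate in Theorem~\ref{thm:rate} is optimal over all gains. The centralized flow can be made arbitrarily fast by increasing the gain \cite{cls}, whereas here a larger gain also increases the bound \eqref{eq:cons} on the disagreement.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem}}

Choose $m$ so that $M=mI-\mathcal L$ is nonnegative. Then $P(t)=e^{-mt}\sum_{k\ge0}t^kM^k/k!$ is nonnegative. Its row and column sums are $1$ because those of $\mathcal L$ vanish. Since $M_{ij}=a_{ij}$ for $i\ne j$, strong connectivity provides, for each pair $i,j$, some $k$ with $(M^k)_{ij}>0$. So all entries of $P(1)$ are positive, and we can write
$$P(1)=(1-\rho)J+\rho S$$
with $0<\rho<1$ and $S$ doubly stochastic. For $k=\lfloor t\rfloor$ this gives $P(k)=(1-\rho^k)J+\rho^kS^k$. Therefore $P(t)-J=\rho^k\big(P(t-k)S^k-J\big)$, which has norm at most $2\rho^{t-1}$. \hfill$\square$

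\subsection*{Remarks on Solutions}

Neither remark is used in the proofs above.

\emph{Existence.} A differential inclusion $\dot w\in H(t,w)$ in Euclidean space has a solution on $[0,\infty)$ from every initial point if $H$ has nonempty compact convex values, is measurable in $t$ and upper semicontinuous in $w$, and is bounded by $b(t)(1+|w|)$ with $b$ locally integrable \cite[Section~5]{deim}. This applies to Algorithm~\ref{alg}, with $w=(\bm x,\bm y)$, after each $\nabla f_i$ is composed with the projection onto $\Omega$. The direction $\bm v=\bm x+(\dot{\bm x}+\mathcal L\bm x)/\beta$ is then measurable. By \eqref{eq:x} the solution stays in $\Omega^N$, so the projection has no effect.

\emph{The gain $1/t$.} This gain is mentioned in \cite{cyhc} but is not integrable at $0$. Theorem~\ref{thm:main} still holds for solutions that are continuous at $0$ and locally absolutely continuous on $(0,\infty)$. Writing \eqref{eq:x} from an initial time $t_0>0$, with $B(t)=\int_{t_0}^t\beta$, gives $\operatorname{dist}(x_i(t),\Omega)\le\max_j\operatorname{dist}(x_j(t_0),\Omega)$. Letting $t_0\to0$ proves feasibility. Parts i) and iii) then run from $t_0=1$, and part ii) is unchanged.

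\begin{thebibliography}{99}

\bibitem{fw}
M.~Frank and P.~Wolfe, ``An algorithm for quadratic programming,'' \emph{Naval Research Logistics Quarterly}, vol.~3, pp.~95--110, 1956.

\bibitem{jaggi}
M.~Jaggi, ``Revisiting Frank-Wolfe: Projection-free sparse convex optimization,'' in \emph{International Conference on Machine Learning}, 2013, pp.~427--435.

\bibitem{jg}
M.~Jacimovic and A.~Geary, ``A continuous conditional gradient method,'' \emph{Yugoslav Journal of Operations Research}, vol.~9, no.~2, pp.~169--182, 1999.

\bibitem{cls}
Z.~Chen, M.~Lee, and Y.~Sun, ``Continuous time Frank-Wolfe does not zig-zag, but multistep methods do not accelerate,'' arXiv:2106.05753, 2021.

\bibitem{wai}
H.-T. Wai, J.~Lafond, A.~Scaglione, and E.~Moulines, ``Decentralized Frank-Wolfe algorithm for convex and nonconvex problems,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, no.~11, pp.~5522--5537, 2017.

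\bibitem{cyhc}
G.~Chen, P.~Yi, Y.~Hong, and J.~Chen, ``Distributed optimization with projection-free dynamics,'' arXiv:2105.02450, 2021.

\bibitem{qiu}
Z.~Qiu, S.~Liu, and L.~Xie, ``Distributed constrained optimal consensus of multi-agent systems,'' \emph{Automatica}, vol.~68, pp.~209--215, 2016.

\bibitem{spanos}
D.~P. Spanos, R.~Olfati-Saber, and R.~M. Murray, ``Dynamic consensus on mobile networks,'' in \emph{IFAC World Congress}, 2005.

\bibitem{kia}
S.~S. Kia, B.~Van~Scoy, J.~Cort\'es, R.~A. Freeman, K.~M. Lynch, and S.~Mart\'inez, ``Tutorial on dynamic average consensus: The problem, its applications, and the algorithms,'' arXiv:1803.04628, 2018.

\bibitem{xu}
H.-K. Xu, ``Convergence analysis of the Frank-Wolfe algorithm and its generalization in Banach spaces,'' arXiv:1710.07367, 2017.

\bibitem{bcp}
J.~Bolte, C.~W. Combettes, and \'E.~Pauwels, ``The iterates of the Frank-Wolfe algorithm may not converge,'' arXiv:2202.08711, 2022.

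\bibitem{rock}
R.~T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{deim}
K.~Deimling, \emph{Multivalued Differential Equations}. De Gruyter, 1992.

\end{thebibliography}

\end{document}
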